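\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Flat Networks Are Narrow:\\ the Sample Complexity of the All-Layer Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural net is flat at an input if no small perturbation of its weights changes its prediction there. The all-layer margin of Wei, Chen and Ma is the largest radius for which this holds. We determine, up to logarithmic factors, how many samples are needed to learn flat feedforward ReLU nets of arbitrary width and depth. With $\ell_p$ norm $\alpha$, $1\le p\le 2$, and margin $\gamma$, the worst-case sample complexity as a function of $\alpha/\gamma$ is $(\alpha/\gamma)^{p+p^2/2}/\epsilon$. For the $\ell_1$ norm the exponent is $3/2$, improving on the known exponent $2$. For the Euclidean norm it is $4$, and we obtain a generalization bound for per-example sharpness-aware training with weight decay that does not depend on the width. The upper bounds rest on a structural theorem: every ReLU net can be pruned to $\tO((\alpha/\gamma)^p)$ neurons per layer while preserving margins above $\gamma$, up to a constant factor, at all inputs simultaneously. The lower bound is a net that stores an error-correcting code in very small weights and decodes it while every layer is being perturbed.
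\end{abstract}

\section{Introduction}

The idea that neural nets generalize when they are insensitive to changes in their weights goes back at least to Hochreiter and Schmidhuber~\cite{hs}, who argued that flat minima correspond to simple networks. It also underlies sharpness-aware minimization (SAM)~\cite{sam}. Wei, Chen and Ma~\cite{wcm} gave the idea a clean form. Their \emph{all-layer margin} is the Euclidean distance from the parameters to the nearest parameters that misclassify a given example. They proved that nets with $\ell_1$ norm $\alpha$ and margin $\gamma$ are learnable from about $(\alpha/\gamma)^2/\epsilon^2$ samples, times the logarithm of the parameter count. No product of layer norms appears, which is what makes their approximations of circuits and Turing machines statistically meaningful.

However, their proof covers a ball in parameter space and uses nothing about the network. It gives no width-independent bound for the Euclidean norm, which is the norm that weight decay controls, because the entropy of a Euclidean ball grows linearly with its dimension. The bound given for SAM contains the parameter count for the same reason. This leaves two basic questions. Do flatness and weight decay by themselves force an arbitrarily large network to be simple? And how much can a flat network memorize?

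We answer both for feedforward ReLU nets. Let the parameters have $\ell_p$ norm at most $\alpha$, where $1\le p\le2$, and put
\[
N\triangleq(\alpha/\gamma)^p .
\]
First, we show that flat networks are narrow (Theorem~\ref{thm:prune}). Every net can be pruned to $\tO(N)$ neurons per layer, so that each perturbation of either net is imitated by a perturbation of the other of comparable size. If every layer may be perturbed by $\gamma$ at once, then $\tO(N)$ neurons suffice in total. One pruned net works for all real inputs, and no data are used to find it.

Second, we show that $\tO(N^{1+p/2}/\epsilon)$ samples suffice for learning, at every width and depth (Theorem~\ref{thm:minimax}). We also bound the test error of the flat net itself (Theorem~\ref{thm:gen}). The exponent has a simple explanation. In a net with $N$ neurons, the weights matter only up to precision $\gamma/\sqrt N$, and at most $N^{1+p/2}$ weights can be that large.

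Third, we show that the exponent is optimal (Theorem~\ref{thm:memory}). A flat net can store $N^{1+p/2}$ arbitrary bits, up to logarithmic factors, although the weight that holds any one bit is far smaller than the perturbations it must survive.

In summary, the sample complexity of the all-layer margin scales as $(\alpha/\gamma)^{3/2}$ for the $\ell_1$ norm and as $(\alpha/\gamma)^4$ for the Euclidean norm.

\subsection{Related works}

The closest result is Lemma 2.4 of~\cite{wcm}, described above. It adapts an earlier margin of Wei and Ma~\cite{wm}, whose bounds for neural nets pay for entrywise $\ell_1$ norms or for the width. Norm-based bounds can avoid polynomial dependence on the width, but they contain a product of Frobenius or operator norms~\cite{nts,bft,grs,frobop}, which may be exponential in the depth even for a flat net. To our knowledge, no bound in terms of the Euclidean norm and the all-layer margin alone was known, and the optimal exponent was not known for any $p$.

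Pruning by importance sampling originates in Maurey's method~\cite{pisier}. It has been applied to deep nets through path norms~\cite{theisen}, stable ranks~\cite{hjtw} and Lipschitz-weighted norms~\cite{jacot}. Arora et al.~\cite{agnz} compress noise-stable nets on the training set and bound the error of the compressed net. These methods approximate the output. We preserve the margin, a minimum over perturbations that may depend on which neurons were sampled. This is what yields a bound for the original net.

Our proofs borrow several ideas. We use offset symmetrization~\cite{lrs}, and chaining with $\ell_\infty$ covers in the manner of Srebro, Sridharan and Tewari~\cite{sst}. Theorem~\ref{thm:minimax} uses multilevel Monte Carlo~\cite{giles}; related random estimators for neural nets appear in~\cite{dg,jacot}. The lower bound combines the rounding layers of~\cite{wcm} with a variant of Spielman's error-reduction codes~\cite{spielman}. Its adversary resembles that of G\'al and Szegedy~\cite{gs}, who corrupts a fraction of each layer of a circuit.

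\subsection{Notation}

We write $\phi(z)=\max\{z,0\}$, applied coordinatewise, and $\bar h=(h,1)$. The norm $\|\cdot\|_p$ is always entrywise, and $\|\cdot\|=\|\cdot\|_2$. Throughout, $p\in[1,2]$, $n$ is the input dimension, $m$ is the sample size, and $N=(\alpha/\gamma)^p\ge2$. The symbols $C,c,\lesssim$ involve only absolute constants. The notation $\tO$ hides factors polylogarithmic in $N,n,m$ and $1/\epsilon$. It never hides a dependence on the width.

\section{All-layer margins}\label{sec:setup}

A net of depth $d$ is a tuple $\theta=(W_1,\dots,W_d)$ of matrices whose last columns are the biases. On input $x\in\R^n$ it computes
\[
h_0=x,\qquad z_l=W_l\bar h_{l-1},\qquad h_l=\phi(z_l),\qquad F(x,\theta)=z_d\in\R .
\]
The hidden widths are arbitrary. For a perturbation $\delta=(\delta_1,\dots,\delta_d)$, let $\|\delta\|_{\max}=\max_l\|\delta_l\|$.

\begin{definition}
The all-layer margin~\cite{wcm} and the layerwise margin at $(x,y)\in\R^n\times\{\pm1\}$ are
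\[
\rho(\theta,x,y)=\inf\{\|\delta\|:yF(x,\theta+\delta)\le0\},\qquad
\rmax(\theta,x,y)=\inf\{\|\delta\|_{\max}:yF(x,\theta+\delta)\le0\}.
\]
\end{definition}

Clearly $\rmax\le\rho\le\sqrt d\,\rmax$. Flatness also limits the depth. Suppose that $\|\theta\|_p\le\alpha$ and that $\rho\ge\gamma$ at two examples with opposite labels. Setting any $W_l$ to zero makes the output constant, so $\|W_l\|_p\ge\|W_l\|\ge\gamma$ for every $l$. Hence
\begin{equation}\label{eq:depth}
d\le N .
\end{equation}

\subsection{Background and tools}

\noindent{\bf Trajectories.} A \emph{trajectory} at $x$ is any sequence $z_1,\dots,z_d$ of the right dimensions. With $h_0=x$ and $h_l=\phi(z_l)$, its \emph{costs} are
\[
r_l=\|z_l-W_l\bar h_{l-1}\|\,/\,\|\bar h_{l-1}\| .
\]
A perturbation $\delta$ produces a trajectory with $r_l\le\|\delta_l\|$. Conversely, every trajectory is produced by the matrices $\delta_l=(z_l-W_l\bar h_{l-1})\bar h_{l-1}^\top/\|\bar h_{l-1}\|^2$, which have norm $r_l$. Thus $\rho$ and $\rmax$ are the infima of $\|r\|_2$ and $\|r\|_\infty$ over trajectories with $yz_d\le0$.

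\medskip
\noindent{\bf Dual Sudakov inequality}~\cite{ptj}. Let $\|\cdot\|_*$ be a seminorm on a Euclidean space and $g$ a standard Gaussian vector. The Euclidean unit ball has an $\omega$-cover in $\|\cdot\|_*$ of log-cardinality at most $C(\E\|g\|_*/\omega)^2$.

\section{Pruning flat networks}\label{sec:prune}

The following theorem replaces a net by a narrow one that behaves in the same way under perturbation.

\begin{theorem}\label{thm:prune}
There is an absolute constant $C_*\ge1$ with the following property. Let $\theta$ have depth $d$, let $t=(t_1,\dots,t_{d-1})$ be positive, and put $\alpha_l=\|(W_l,W_{l+1})\|_p$. There is a net $\theta'$ of depth $d$ such that:
\begin{enumerate}
\item[1)] $\|\theta'\|_p\le C_*\|\theta\|_p$, and hidden layer $l$ of $\theta'$ has at most $1+C_*(\alpha_l/t_l)^p\log^3(2+\alpha_l/t_l)$ neurons.
\item[2)] For every $x\in\R^n$ and every perturbation $\delta$ of either net, some perturbation $\delta'$ of the other net gives exactly the same output at $x$ and satisfies
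\[
\|\delta'\|\le C_*(\|\delta\|+\|t\|_2),\qquad \|\delta'\|_{\max}\le C_*(\|\delta\|_{\max}+\|t\|_\infty).
\]
\end{enumerate}
\end{theorem}

Suppose that $\|\theta\|_p\le\alpha$, so that $\sum_l\alpha_l^p\le2\alpha^p$. The choice $t_l=c\gamma$ leaves $d+\tO(N)$ neurons in total. It preserves $\rmax$ up to a constant factor wherever $\rmax\ge\gamma$. The choice
\begin{equation}\label{eq:tl}
t_l=c\gamma\max\{\alpha_l/\alpha,\ d^{-1/2}\}
\end{equation}
has $\|t\|_2\le\sqrt3\,c\gamma$. It does the same for $\rho$ with $\tO(N)$ neurons per layer.

\subsection{Proof sketch for Theorem~\ref{thm:prune}}

The \emph{mass} of a neuron is the squared norm of its incoming and outgoing weights. We keep all neurons whose mass is at least about $t_l^2$. We keep the others with probability proportional to their mass, and rescale the survivors.

The sampling error must be absorbed by perturbing the two adjacent matrices. The effect of the first perturbation depends on which neurons are active, so we measure it by duality. For an output direction $u$ and a price $1/(2\lambda)$ on squared perturbations, the adversary's best profit is a sum over neurons of
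\begin{equation}\label{eq:f}
f_\lambda(v,z)=\max_{e\in\R}\Big\{v\,\phi(z+e)-\frac{e^2}{2\lambda}\Big\}.
\end{equation}
Here $z$ is the neuron's pre-activation and $v$ is its outgoing weight in direction $u$. Halving the price increases the profit by an amount quadratic in its local slopes. The sampling error is only linear in those slopes, uniformly over inputs and directions. So each layer at half the price dominates the other, up to a small additive term. Convex duality turns this into a \emph{random} perturbation with approximately the right mean output. Since each neuron has small mass, a single realization is almost as good. The full proof is in Section~\ref{app:prune}.

\section{Sample complexity of flat networks}\label{sec:upper}

We first bound the test error of the flat net itself.

\begin{theorem}\label{thm:gen}
Fix $\alpha,\gamma$ and $d\le N$. Draw $m$ i.i.d.\ examples from any distribution on $\R^n\times\{\pm1\}$. With probability $0.99$, every net of depth $d$, of any widths, with $\|\theta\|_p\le\alpha$ satisfies
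\begin{align}
\Pr[yF(x,\theta)\le0]&\le\frac8m\sum_{i=1}^m\mathbf 1[\rmax(\theta,x_i,y_i)<\gamma]+\tO\Big(\frac{N^{1+p/2}}m\Big),\label{eq:gen1}\\
\Pr[yF(x,\theta)\le0]&\le\frac8m\sum_{i=1}^m\mathbf 1[\rho(\theta,x_i,y_i)<\gamma]+\tO\Big(\frac{d^{p^2/4}N^{1+p/2}}m\Big).\label{eq:gen2}
\end{align}
\end{theorem}

By \eqref{eq:depth}, the condition $d\le N$ holds for every net that fits both labels with margin $\gamma$. For $p=1$, the complexity in \eqref{eq:gen2} is $d^{1/4}(\alpha/\gamma)^{3/2}\le(\alpha/\gamma)^{7/4}$, which improves on $(\alpha/\gamma)^2$ at every such depth. For $p=2$ and the logistic loss $\ell(u)=\log_2(1+e^{-u})$, it gives
\[
\Pr[yF(x,\theta)\le0]\le\frac8m\sum_{i=1}^m\max_{\|\delta\|\le\gamma}\ell\big(y_iF(x_i,\theta+\delta)\big)+\tO\Big(\frac{d\,\alpha^4}{\gamma^4m}\Big).
\]
The first term is a multiple of the SAM objective with one perturbation per example. One perturbation shared by all examples would not suffice. Indeed, the linear classifier with weights $y_i/\sqrt n$ has norm $1$ and fits arbitrary labels $y_i$ on the $n$ standard basis vectors scaled by $\sqrt n$. Yet a single perturbation of norm $0.1$ makes at most $n/81$ of its predictions wrong.

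Theorem~\ref{thm:gen} sharpens the circuit theorem of~\cite{wcm} and extends it to weight decay.

\begin{corollary}\label{cor:circuit}
Consider layered Boolean circuits of fan-in two, size $S$, depth $q$ and width $R\ge n$. Take nets of any width at least $R$ and a suitable depth $O(q)$, with $\|\theta\|_p^p\le CS$. With probability $0.99$, every empirical minimizer of the loss $\mathbf 1[\rmax<c/\sqrt R]$ has error at most $\epsilon$, given $\tO((SR^{p/2})^{1+p/2}/\epsilon)$ samples labeled by such a circuit.
\end{corollary}

The depth factor in \eqref{eq:gen2} disappears if the learner may post-process the flat net that it finds.

\begin{theorem}\label{thm:minimax}
Fix $\alpha,\gamma$. There is a learning rule with the following guarantee. Suppose that some net, of any depth and widths, has $\|\theta\|_p\le\alpha$ and $\rho(\theta,x,y)\ge\gamma$ almost surely. Then, given $\tO(N^{1+p/2}/\epsilon)$ samples, the rule outputs a classifier of error at most $\epsilon$ with probability $0.99$.
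\end{theorem}

\subsection{Proof sketch for Theorems~\ref{thm:gen} and~\ref{thm:minimax}}

The trajectory formula shows that the margins are Lipschitz in the \emph{operator} norms of the layers. After pruning to $M$ neurons, independent noise of size $\gamma/\sqrt M$ in each weight has operator norm $O(\gamma)$. The pruned nets can therefore be covered with $\tO(NM^{p/2})$ bits. Since Theorem~\ref{thm:prune} goes in both directions, the cover distinguishes points where the original net has large margin from points where it errs.

For $\rho$, the pruned net may have more than $N$ neurons in total, but only $O(N)$ have outgoing norm above $\gamma$. Noise at the other neurons would average out in the next layer if it were unbiased. The ReLU biases it, and we cancel the bias with a telescoping sum of randomly retained correction units. Both proofs are in Section~\ref{app:upper}.

\section{A matching lower bound}\label{sec:lower}

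\begin{theorem}\label{thm:memory}
For every $n\ge2$ there is $\gamma\ge n^{-C}$ such that the following holds. Every $f:\{0,1\}^n\to\{\pm1\}$ has a net $\theta$ of depth $O(n)$ with $\rmax(\theta,x,f(x))\ge\gamma$ for all $x$, and
\[
(\|\theta\|_p/\gamma)^p\le n^C\,2^{n/(1+p/2)} .
\]
\end{theorem}

\begin{corollary}
For every sufficiently large $N$, there are $\alpha,\gamma$ with $(\alpha/\gamma)^p=N$ for which every learning rule needs $N^{1+p/2}/(\epsilon\log^CN)$ samples in the setting of Theorem~\ref{thm:minimax}, for all $\epsilon\le1/8$. This holds even if the depth and input dimension are $O(\log N)$ and $\rmax\ge\gamma$.
\end{corollary}
\begin{proof}
Take the largest $n$ for which the bound in Theorem~\ref{thm:memory} is at most $N$. All labelings of $2^n\ge N^{1+p/2}/\log^{O(1)}N$ points then satisfy the assumption. Learning a class of VC dimension $V\ge2$ with confidence $0.99$ takes $\Omega(V/\epsilon)$ samples~\cite{ehkv}.
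\end{proof}

Thus Theorem~\ref{thm:minimax} and \eqref{eq:gen1} are optimal up to logarithmic factors, and so is \eqref{eq:gen2} at logarithmic depth.

\subsection{Proof sketch for Theorem~\ref{thm:memory}}

We ignore logarithmic factors. Split the truth table into $N^{p/2}$ pages of $N$ bits. Encode each page and store it as a column with entries of size $N^{-1/2}$. These columns contribute $N^{p/2}\cdot N\cdot N^{-p/2}=N$ to $\|\theta\|_p^p$. A one-hot layer selects the page. The adversary can corrupt any particular entry, but only a small fraction of the entries.

The net then repeatedly discards the half of the page that does not contain the requested bit. This could double the fraction of errors, so each halving is preceded by a round of error reduction. As the page shrinks, its entries are amplified to keep the norm of the layer fixed. The adversary can therefore corrupt fewer and fewer entries, and eventually none. The full proof is in Section~\ref{app:lower}.

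\section{Conclusion}

For feedforward ReLU nets, the ratio of norm to all-layer margin bounds the number of neurons that matter, and it determines the worst-case sample complexity up to logarithmic factors. Three questions remain. We do not know whether the factor $d^{p^2/4}$ in \eqref{eq:gen2} is needed when the flat net is used without post-processing. Our arguments perturb each layer separately, so they do not cover weight sharing, for which the exponent $2$ of~\cite{wcm} might be correct. Finally, our results are statistical and do not say how to find a flat net efficiently.

\appendix

\section{Proofs for Section~\ref{sec:prune}}\label{app:prune}

A \emph{block} $B$ is a finite list of neurons $(w_i,c_i)$, where $w_i$ is an incoming row and $c_i$ an outgoing column. The mass of neuron $i$ is $\mu_i=\|w_i\|^2+\|c_i\|^2$. Given vectors $h$ and $u$, put $z_i=\ip{w_i}h$ and $v_i=\ip{c_i}u$, and write $\sum_BG=\sum_iG(v_i,z_i)$. We call $\lambda$ \emph{dyadic} if $\lambda\in\{1,\frac12,\frac14,\dots\}$.

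\subsection{The profit of one neuron}

For $0<\lambda\le1$, and also for $\lambda=2$, define
\[
H_\lambda(a,b)=\max_{0\le s\le\phi(a)}\{sb-\lambda s^2/2\},\qquad\text{with maximizer } s_\lambda(a,b)=\min\{\phi(a),\phi(b)/\lambda\}.
\]
As functions of $(v,z)$, set
\[
\Phi_\lambda=H_\lambda(v,z+\lambda v)-H_\lambda(-v,z),\qquad s^+=s_\lambda(v,z+\lambda v),\qquad s^-=s_\lambda(-v,z),\qquad s=s^++s^- .
\]
At most one of $s^+,s^-$ is nonzero. We call the following five functions \emph{basic}: $H_\lambda(a,b)$ and $\lambda s_\lambda(a,b)^2$, each at $(a,b)=(v,z+\lambda v)$ and at $(a,b)=(-v,z)$, and $\phi(b)^2$ at $(a,b)=(-v,z)$. All five are positively homogeneous of degree two in $(v,z)$, and nondecreasing in $a$ and $b$.

\begin{lemma}\label{lem:profit}
Let $0<\lambda\le1$. Then $f_\lambda\le\Phi_\lambda$ and $\Phi_\lambda+\lambda s^2/8\le f_{2\lambda}$. Furthermore, every basic function $G$ satisfies, for all $\omega\ge0$,
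\begin{equation}\label{eq:onesided}
0\le G(a,b)-G(a-\omega,b-\omega)\le2\omega\,(s+\phi(z)).
\end{equation}
\end{lemma}
\begin{proof}
Let $v\ge0$. Then $f_\lambda=\max\{0,vz+\lambda v^2/2\}$. These two values are attained at the endpoints in the definition of $H_\lambda(v,z+\lambda v)$, so $f_\lambda\le\Phi_\lambda$. Also $\Phi_\lambda+\lambda s^2/8\le s(z+\lambda v)\le v\phi(z+\lambda v)=f_{2\lambda}$.

Let $v<0$. The maximum in \eqref{eq:f} is attained at $e=-\lambda s$, which gives $f_\lambda=-H_\lambda(-v,z)=\Phi_\lambda$. The maximizer $s'$ for $H_{2\lambda}(-v,z)$ is at least $s/2$. Using it as a candidate for $H_\lambda$ gives $H_\lambda\ge H_{2\lambda}+\lambda s'^2/2\ge H_{2\lambda}+\lambda s^2/8$.

For \eqref{eq:onesided}, write $s_0=s_\lambda(a,b)\le s$. For both choices of $(a,b)$ we have $\phi(b)\le\phi(z)+\lambda s_0$. The candidate $\phi(s_0-\omega)$ shows that $H_\lambda(a-\omega,b-\omega)\ge H_\lambda(a,b)-\omega(s_0+\phi(b))$. Next, $s_\lambda(a-\omega,b-\omega)\ge s_0-\omega/\lambda$, so $\lambda s_\lambda^2$ drops by at most $2\omega s_0$. Finally, $\phi(z)^2$ drops by at most $2\omega\phi(z)$.
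\end{proof}

\subsection{Sampling a block}

\begin{lemma}\label{lem:chain}
Fix $M\ge1$ neurons of mass at most $1$, and let $\varepsilon_i$ be independent random signs. There is a random variable $Y$ with $\E Y^2\lesssim\log^3(2M)$ such that
\[
\Big|\sum_i\varepsilon_iG(v_i,z_i)\Big|\le Y\,(\|s\|+\|\phi(z)\|)
\]
for all $\|u\|,\|h\|\le1$, all dyadic $\lambda\ge1/M$, and all basic $G$. Here $s$ and $\phi(z)$ are vectors in $\R^M$.
\end{lemma}
\begin{proof}
Apply the dual Sudakov inequality to the seminorm $\max_i|\ip{w_i}{\cdot}|$. The possible vectors $z$ have a $2^{-j}$-cover in $\ell_\infty$ of log-cardinality $O(4^j\log 2M)$, and so do the vectors $v$. For $j=0$ we use the cover $\{0\}$. The covers give approximations $(a^j,b^j)$ within $2^{1-j}$ of $(a,b)$ in every coordinate. Define vectors
\[
g=G(a,b),\qquad g^j=G(a^j-2^{1-j},\,b^j-2^{1-j}).
\]
Then $g^0=0$. Put $L=\|s\|+\|\phi(z)\|$. Monotonicity and \eqref{eq:onesided} give $\|g-g^j\|\lesssim2^{-j}L$.

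Over all choices of $u,h,\lambda,G$, the vector $g^j-g^{j-1}$ takes at most $\exp(O(4^j\log2M))$ values. Let $X_j$ be the maximum of $|\ip\varepsilon\Delta|/\|\Delta\|$ over its nonzero values $\Delta$, or zero if there are none. Hoeffding's inequality and a union bound give $\E X_j^2\lesssim4^j\log2M$. With $J=\lceil\log_2 2M\rceil$,
\[
|\ip\varepsilon g|\le\sqrt M\,\|g-g^J\|+\sum_{j=1}^JX_j\|g^j-g^{j-1}\|\le C\Big(1+\sum_{j=1}^J2^{-j}X_j\Big)L .
\]
Take $Y$ to be the coefficient of $L$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $B$ be a block with masses at most $\tau$, and put $Q=\sum_i\mu_i/\tau$. Suppose that $t^2\ge C_0\tau\log^3(2+Q)$, where $C_0$ is a large absolute constant. There is a nonempty block $B'$ of at most $1+8Q$ neurons, with masses at most $\tau$, such that the following hold. The sums $\sum_i\|w_i\|_p^p$ and $\sum_i\|c_i\|_p^p$ each grow by a factor of at most $8$. For both orderings $(B_1,B_2)$ of $B,B'$, all $\|u\|,\|h\|\le1$, all dyadic $\lambda$ and all $\nu\in(0,1]$,
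\begin{align}
\sum_{B_1}f_\lambda&\le\sum_{B_2}f_{2\lambda}+\nu\sum_{B_2}\phi(z)^2+t^2\Big(\frac1\lambda+\frac1\nu\Big),\label{eq:dual}\\
\sum_{B_1}\phi(z)^2&\le2\sum_{B_2}\phi(z)^2+t^2.\label{eq:norm}
\end{align}
\end{lemma}
\begin{proof}
Keep neuron $i$ independently with probability $\pi_i=\mu_i/\tau$, and let $\xi_i$ indicate this event. Multiply both $w_i$ and $c_i$ by $\pi_i^{-1/2}$ if it is kept. Add one neuron with zero weights. If $G$ is positively homogeneous of degree two, then $\E\sum_{B'}G=\sum_BG$. The expected number of kept neurons is $Q$. The two sums of $p$-th powers do not increase in expectation, because $\pi_i^{1-p/2}\le1$.

Put $P=\lambda s^2/8+\nu\phi(z)^2$ and $\Psi=\Phi_\lambda+P/2$, and define
\[
Z=\sup_{u,h,\lambda,\nu}\ \frac{\sum_{B_1}(\Psi-P/2)-\sum_{B_2}(\Psi+P/2)}{1/\lambda+1/\nu}\ \ge0 .
\]
By Lemma~\ref{lem:profit}, the inequality $Z\le t^2$ implies \eqref{eq:dual}.

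By Jensen's inequality, replacing $B$ by an independent sample with indicators $\xi_i'$ can only increase $\E Z$. The numerator then becomes
\[
\sum_i\big[\pm(\xi_i-\xi_i')\Psi_i-(\xi_i+\xi_i')P_i/2\big],
\]
evaluated at the rescaled neurons. Condition on the set $I=\{i:\xi_i\ne\xi_i'\}$. Since $P\ge0$, the numerator is at most $\sum_{i\in I}(\varepsilon_i\Psi_i-P_i/2)$, with independent signs $\varepsilon_i$.

By homogeneity we may take $\tau=1$ for this estimate, and we may assume $I$ is nonempty. If $\lambda<1/|I|$, then the sum is at most $C|I|\le C/\lambda$, since $|\Psi_i|\le C$. Otherwise we use that $\Psi$ is a combination of basic functions with coefficients in $[-1,1]$. Lemma~\ref{lem:chain} bounds the sum by
\[
5Y(\|s\|+\|\phi(z)\|)-\frac\lambda{16}\|s\|^2-\frac\nu2\|\phi(z)\|^2\lesssim Y^2\Big(\frac1\lambda+\frac1\nu\Big).
\]
Now $\E|I|\le2Q$, and $\log^3y$ is concave for $y\ge e^2$. Restoring $\tau$, we get $\E Z\lesssim\tau\log^3(2+Q)$.

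For \eqref{eq:norm}, repeat the argument with $u=0$, $\lambda=\nu=1$, $P=\phi(z)^2$ and $\Psi=3P/2$; here $s=0$.

We have bounded the expectations of seven nonnegative variables: four suprema, two sums of powers, and the number of kept neurons. By Markov's inequality, some outcome has each of them at most $8$ times its expectation.
\end{proof}

\subsection{Completing the proof}

\begin{lemma}\label{lem:simulate}
Let $B_1,B_2$ be nonempty blocks with masses at most $t^2$ that satisfy \eqref{eq:dual} and \eqref{eq:norm}. Let $\|h\|=1$. Write $z^k$ for the pre-activation vector of $B_k$ and $V_k$ for its matrix of outgoing columns. For every vector $e^1$ there is a vector $e^2$ such that, with $a^k=\phi(z^k+e^k)$ and $r=\|e^1\|+t$,
\[
\|e^2\|\le7r,\qquad\|a^1\|\le18\|a^2\|,\qquad\|V_1a^1-V_2a^2\|\le90\,r\|a^2\| .
\]
\end{lemma}
\begin{proof}
Put $o=V_1a^1$, $O(e)=V_2\phi(z^2+e)$ and $A=\|\phi(z^2)\|+r$. By \eqref{eq:f}, $\ip uo\le\sum_{B_1}f_\lambda+\|e^1\|^2/(2\lambda)$. Applying \eqref{eq:dual} with $\nu=t/A$ gives, for every unit vector $u$ and dyadic $\lambda$,
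\begin{equation}\label{eq:support}
\ip uo\le\max_e\Big\{\ip u{O(e)}-\frac{\|e\|^2}{4\lambda}\Big\}+\frac{r^2}\lambda+2tA .
\end{equation}
Let $\mathcal K$ be the convex set of means $\E\,O(e)$ over finitely supported random vectors $e$ with $\E\|e\|^2\le8r^2$. The point $e=0$ is strictly feasible, so Lagrange duality gives
\[
\sup_{k\in\mathcal K}\ip uk=\inf_{\beta\ge0}\Big[\sup_e\{\ip u{O(e)}-\beta\|e\|^2\}+8\beta r^2\Big].
\]
If $\beta\ge1/4$, apply \eqref{eq:support} with a dyadic $\lambda$ satisfying $\beta\le1/(4\lambda)\le2\beta$. If $\beta<1/4$, apply it with $\lambda=1$. In either case the bracket is at least $\ip uo-2tA-r^2\ge\ip uo-3rA$. By separation, $o$ is at distance at most $3rA$ from $\mathcal K$. So some admissible random $e$ has $\|\E\,O(e)-o\|\le4rA$.

Make the coordinates of $e$ independent, keeping their marginals. This changes neither $\E\,O(e)$ nor $\E\|e\|^2$. Now
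\[
\E\|O(e)-\E\,O(e)\|^2=\sum_i\|c_i\|^2\,\mathrm{Var}\,\phi(z^2_i+e_i)\le t^2\,\E\|e\|^2\le8r^4 .
\]
By Markov's inequality, some realization has $\|e\|\le5r$ and $\|O(e)-o\|\le4rA+5r^2\le9rA$.

If its activation vector has norm less than $r$, raise the first activation to $r$. The first coordinate of the perturbation becomes $r-z^2_1$, of size at most $2r$, and the output moves by at most $tr$. Call the resulting perturbation $e^2$. In all cases,
\[
\|e^2\|\le7r,\qquad\|a^2\|\ge r,\qquad\|O(e^2)-o\|\le10rA .
\]
Hence $A\le\|a^2\|+8r\le9\|a^2\|$. Finally, \eqref{eq:norm} gives $\|a^1\|\le\sqrt2\|\phi(z^2)\|+t+\|e^1\|\le2A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prune}]
We prune the odd hidden layers first, and then the even ones. Layers pruned in the same pass involve disjoint pairs of matrices.

For layer $l$, put $\tau=t_l^2/(C_1\log^3(2+\alpha_l/t_l))$. Keep every neuron of mass above $\tau$. If there are any others, replace their block using Lemma~\ref{lem:sample}. Each pass multiplies each $\|W_l\|_p^p$ by at most $8$. So in either pass,
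\[
\sum_i\min\{1,\mu_i/\tau\}\le\sum_i(\mu_i/\tau)^{p/2}\le8\alpha_l^p/\tau^{p/2}.
\]
For large $C_1$ this verifies the hypothesis of Lemma~\ref{lem:sample} with $t=t_l$, and it proves 1).

For 2), take a trajectory with costs $r$ in the net either before or after one pass. We convert it into a trajectory of the other net. In each pruned layer $l$, apply Lemma~\ref{lem:simulate} to the replaced block, rescaling by $\|\bar h_{l-1}\|$. Leave all other pre-activations unchanged, including $z_d$. The new cost at layer $l$ satisfies
\[
r_l'\le r_l+7(r_l+t_l).
\]
The new activations satisfy $\|\bar h_l\|\le18\|\bar h_l'\|$. The input that they supply to layer $l+1$ moves by at most $90(r_l+t_l)\|\bar h_l'\|$. Therefore
\[
r'_{l+1}\le18\,r_{l+1}+90(r_l+t_l).
\]
No other cost is affected by layer $l$. Thus each of the $\ell_2$ and $\ell_\infty$ norms of $r'$ is at most $C$ times the sum of the corresponding norms of $r$ and $t$. Composing the two passes proves 2).
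\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

Corollary~\ref{cor:circuit} is proved at the end of Section~\ref{app:lower}, where we construct its gates.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\varrho$ denote either margin. Apply Theorem~\ref{thm:prune} with $t_l=\gamma/(8C_*^2)$ for $\rmax$, and with $t_l=\gamma/(8C_*^2\sqrt d)$ for $\rho$. Since $d\le N$, the pruned net $\theta'$ has at most $M$ neurons in total. Here $M\ge N$, with $M=\tO(N)$ for $\rmax$ and $M=\tO(Nd^{p/2})$ for $\rho$. At every example,
\begin{equation}\label{eq:gap}
\varrho(\theta)\ge\gamma\ \Rightarrow\ \varrho(\theta')\ge\frac{7\gamma}{8C_*},\qquad\qquad
\varrho(\theta)=0\ \Rightarrow\ \varrho(\theta')\le\frac{\gamma}{8C_*}.
\end{equation}

\noindent{\bf Covering.} Fix $2m$ examples and one of the at most $2^M$ sequences of widths for $\theta'$. Define the seminorm
\[
\|\Delta\|_*^2=\max_{i\le2m}\frac{\|\Delta_1\bar x_i\|^2}{\|\bar x_i\|^2}+\sum_{l\ge2}\|\Delta_l\|_{\mathrm{op}}^2 .
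\]
By the trajectory formula, $\varrho$ is $1$-Lipschitz in this seminorm at each of the examples. A standard Gaussian $a\times b$ matrix has mean squared operator norm $O(a+b)$. So a standard Gaussian parameter vector $g$ has $\E\|g\|_*^2\lesssim M'\triangleq M+\log 2m$.

Put $\eta=\gamma/\sqrt{M'}$ and $k=(C_*\alpha/\eta)^p$. Round each entry of $\theta'$ toward zero to a multiple of $\eta$. At most $k$ entries remain nonzero, so there are $\exp(\tO(k))$ possible rounded vectors. The rounding error has squared norm at most
\[
\sum_j\min\{\theta_j'^2,\eta^2\}\le\eta^{2-p}\|\theta'\|_p^p\le\eta^2k .
\]
By the dual Sudakov inequality, the rounding errors have a $\gamma/(4C_*)$-cover in $\|\cdot\|_*$ of log-cardinality $O(k)$. Altogether, we cover all pruned nets with log-cardinality $K=M+\tO(k)$. This is $\tO(N^{1+p/2})$ for $\rmax$ and $\tO(d^{p^2/4}N^{1+p/2})$ for $\rho$.

For each member of the cover, record the examples at which its margin is below $\gamma/(2C_*)$. By \eqref{eq:gap}, this gives at most $e^K$ vectors $b\in\{0,1\}^{2m}$ such that every $\theta$ has one with
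\[
\mathbf 1[y_iF(x_i,\theta)\le0]\le b_i\le\mathbf 1[\varrho(\theta,x_i,y_i)<\gamma]\qquad\text{for all }i.
\]

\noindent{\bf Symmetrization.} Put $\omega=2(K+10)/m$. Suppose that some $\theta$ has test error $L>8(\hat L+\omega)$, where $\hat L$ is the fraction of training examples with margin below $\gamma$. By Chebyshev's inequality, it makes at least $mL/2$ errors on a second sample of size $m$ with probability at least $1/2$. Its vector $b$ then has $S_1$ ones on the first sample and $S_2\ge4(S_1+\omega m)$ on the second. In particular, $S_2-S_1\ge0.6(S_1+S_2)$ and $S_1+S_2\ge4\omega m$.

Swap the $i$-th examples of the two samples independently with probability $1/2$. For fixed $b$, Hoeffding's inequality bounds the probability of this event by $e^{-0.72\omega m}$. The failure probability is thus at most $2e^{K-0.72\omega m}<0.005$ for each margin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
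If the sample contains only one label, the rule predicts that label. With probability $0.995$, any constant consistent with the sample has error $O(1/m)$.

Otherwise the rule picks a net with $\|\theta\|_p\le\alpha$ and $\rho\ge\gamma$ on the sample, so $d\le N$. It prunes this net using \eqref{eq:tl}. After changing $\alpha$ and $\gamma$ by constant factors, we may assume that $\theta$ itself has all hidden widths at most $M$, where $N\le M=\tO(N)$. Call a hidden neuron \emph{light} if its outgoing column has $\|c_i\|<\gamma$. Call the other hidden neurons and the output neuron \emph{heavy}. There are at most $N+1$ heavy neurons, and
\[
\sum_{i\text{ light}}\|c_i\|^2\le\gamma^{2-p}\alpha^p=N\gamma^2 .
\]
Put $J=\lceil\log_2M\rceil$ and $\eta=c_0\gamma/(J\sqrt M)$, for a small constant $c_0$.

\medskip
\noindent{\bf A random classifier.} Every neuron $i$ gets a unit $(i,0)$. A light neuron also gets each unit $(i,j)$, $1\le j\le J$, independently with probability $4^{-j}$. Input coordinates and the constant coordinate of each layer are units with $j=0$ and their usual values. Let $v_l$ be the vector of unit values in layer $l$, so $v_0=\bar x$. Define $\hat h_{l,i}=\sum_j2^jv_{l,(i,j)}$, summing over the units present, and $\hat z_l=W_l\hat h_{l-1}$. With fresh standard Gaussian vectors $g^+,g^-$, unit $(i,j)$ of layer $l$ computes
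\[
y^+=2^j\hat z_{l,i}+\eta\ip{g^+}{v_{l-1}},\qquad y^-=2^j\hat z_{l,i}+2\eta\ip{g^-}{v_{l-1}} .
\]
Its value is $\phi(y^+)$ if $j=0$, and $\phi(y^+)-\phi(y^-)$ otherwise.

Let $D_l$ be the label that $\theta$ predicts when $h_l$ is set to zero. The classifier \emph{stops} at the first hidden layer with $\|v_l\|<\gamma\|v_{l-1}\|/10$ and predicts $D_l$. If there is no such layer, it predicts the sign of $y^+$ at the output neuron.

\medskip
\noindent{\bf Accuracy.} Fix an example with $\rho\ge\gamma$. We show that the classifier errs on it with probability at most $1/5$. Run all layers, ignoring the stopping rule. Define a trajectory of $\theta$ by taking $z_{l,i}$ to be $y^+$ for heavy neurons and $\hat z_{l,i}$ for light ones. Then
\begin{equation}\label{eq:residual}
z_l-W_l\bar h_{l-1}=\zeta_l+W_l(\hat h_{l-1}-\bar h_{l-1}),
\end{equation}
where $\zeta_l$ is the Gaussian noise at the heavy neurons. The vectors $\hat h_l$ and $\bar h_l$ differ only at light neurons.

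Condition on the layers before $l$. Put $\omega=\eta\|v_{l-1}\|$ and $\psi_i(a)=\E\,\phi(\hat z_{l,i}+ag)$, with $g$ a standard Gaussian scalar. For light $i$, the variables $\hat h_{l,i}$ are independent and have variance at most $(1+5J)\omega^2$. Their means telescope:
\[
\E\,\hat h_{l,i}=\psi_i(\omega)+\sum_{j=1}^J\big[\psi_i(2^{-j}\omega)-\psi_i(2^{1-j}\omega)\big]=\psi_i(2^{-J}\omega).
\]
This is within $2^{-J}\omega$ of $h_{l,i}$. Bounding the total bias by Cauchy--Schwarz and $M4^{-J}\le1$, we get
\[
\E\|W_{l+1}(\hat h_l-\bar h_l)\|^2\le(2+5J)\,\omega^2\sum_{i\text{ light in layer }l}\|c_i\|^2 .
\]
Consequently, the variable
\[
X=\sum_{l\le d}\frac{\|\zeta_l\|^2}{\|v_{l-1}\|^2}+\sum_{1\le l<d}\frac{\|W_{l+1}(\hat h_l-\bar h_l)\|^2}{\gamma^2\|v_{l-1}\|^2}
\]
has $\E X\lesssim JN\eta^2\le c_0^2\gamma^2$. So $X\lesssim c_0^2\gamma^2$ with probability $0.9$.

Also with probability $0.9$, all of the $\poly(M)$ inner products $\ip{g^\pm}{v_{l-1}}$ are $O(\sqrt J\|v_{l-1}\|)$ in absolute value. Pad $\bar h_l$ with zeros at the units with $j\ge1$. On this event, for small $c_0$,
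\[
\|v_l-\bar h_l\|\le C\eta J\sqrt M\,\|v_{l-1}\|\le\gamma\|v_{l-1}\|/100 .
\]

Suppose that both events hold. At every hidden layer before a stop, $\|\bar h_l\|\ge0.9\|v_l\|\ge0.09\gamma\|v_{l-1}\|$. By \eqref{eq:residual}, the costs up to and including the stopping layer satisfy $\sum r_l^2\lesssim X$. For small $c_0$, their norm is at most $\gamma/2$. If there is no stop, then $z_d$ therefore has the correct sign.

If there is a stop at $l$, then $\|h_l\|\le0.11\gamma\|v_{l-1}\|\le\gamma\|\bar h_{l-1}\|/8$. Replace $z_l$ by $\min\{z_l,0\}$ and continue without perturbation. This trajectory has total cost less than $\gamma$ and predicts $D_l$. So $D_l$ is correct.

\medskip
\noindent{\bf Relative entropy.} The classifier is determined by its weights and some discrete data: $d$, the labels $D_l$, and the numbers of units with $j=0$ and $j\ge1$ in each layer. A uniform prior on the discrete data costs $O(N\log M)$.

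Condition on which units are present. The weights defining the $y^\pm$ are independent Gaussians with standard deviation $\eta'\in\{\eta,2\eta\}$. The weight from $(i',j')$ to $(i,j)$ has mean $w=2^{j+j'}(W_l)_{ii'}$, so $|w|\le\Gamma\triangleq4^J\alpha$. Let $T=\poly(M,n)$ bound the number of weights. Give each weight the prior
\[
(1-1/T)\,\mathcal N(0,\eta'^2)+(1/T)\,\mathcal N(0,\Gamma^2).
\]
Comparing with each component separately, its relative entropy is at most
\[
\min\Big\{\frac2T+\frac{w^2}{2\eta^2},\ 1+\log\frac{T\Gamma}\eta\Big\}\le\frac2T+\tO(1)\min\{1,w^2/\eta^2\}.
\]
The two units are both present with probability at most $4^{-j-j'}$. Hence the expected sum of $\min\{1,w^2/\eta^2\}$ over all weights is at most
\[
2(J+1)^2\sum_k\min\{1,\theta_k^2/\eta^2\}\le2(J+1)^2(\alpha/\eta)^p=\tO(N^{1+p/2}).
\]
By convexity of relative entropy, the law of the classifier has relative entropy $\tO(N^{1+p/2})$ with respect to a prior that does not depend on the sample.

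\medskip
\noindent{\bf Learning.} Let $\mathcal Q$ be the law of the majority vote of $O(\log m)$ independent copies. Its expected training error $\hat L(\mathcal Q)$ is at most $1/m$. Its relative entropy $\mathrm{KL}$ to the product prior is still $\tO(N^{1+p/2})$. The PAC-Bayes theorem~\cite{mca} states that, with probability $0.995$, every posterior has expected test error at most $2\hat L(\mathcal Q)+C(\mathrm{KL}+\log 2m)/m$. The rule predicts the more likely label under $\mathcal Q$, which at most doubles this error.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{A code that can be halved}

Put $b=\lceil n/(1+p/2)\rceil$, so that $0\le n-b\le bp/2$. Let $D=41$, $g=Db$ and $\beta=1/(12e\,2^Dg^2)$.

\begin{lemma}\label{lem:expander}
For every $\ell$ there are $D$ partitions of $[\ell]$, each into $\lceil\ell/g\rceil$ groups of size at most $g$, such that every set $U$ with $|U|\le\beta\ell$ meets at least $(D-2)|U|$ groups in total.
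\end{lemma}
\begin{proof}
Apply $D$ independent random permutations to a fixed partition. Fix $U$ of size $k$, where $1\le k\le\beta\ell$, and reveal its $Dk$ placements one at a time. Each lands in a previously met group with conditional probability at most $2gk/\ell$. So $U$ fails with probability at most $2^{Dk}(2gk/\ell)^{2k}$. There are at most $(e\ell/k)^k$ such sets, and the product of these two bounds is at most $3^{-k}$. The sum over $k$ is less than $1$.
\end{proof}

We encode messages of length $2^j$ recursively, for $0\le j\le b$. A single bit is its own encoding. For $j\ge1$, concatenate the encodings of the two halves to get a word $y$ of length $\ell_j\ge2^j$. Then append the parity of each group from Lemma~\ref{lem:expander}. The code lengths satisfy $L_j+D\le2(1+1/b)(L_{j-1}+D)$, so $L_j=O(2^j)$.

Each position of $y$ has $D$ \emph{estimates}, one for each group containing it. The estimate is the sum modulo $2$ of the group's parity symbol and its \emph{other} members. Given a set of wrong symbols, call a position \emph{doubtful} if at least $21$ of its estimates use a wrong symbol.

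\begin{lemma}\label{lem:reduce}
If $E\le\beta2^j/2$ symbols of a level-$j$ codeword are wrong, then at most $E/4$ positions are doubtful.
\end{lemma}
\begin{proof}
The case $E=0$ is clear. Otherwise, suppose that $T$ is a set of $\lfloor E/4\rfloor+1\le E$ doubtful positions. Let $S$ be the set of wrong positions of $y$, let $X$ be the set of wrong parities, and put $U=S\cup T$. Then $|U|\le\beta\ell_j$.

Consider pairs consisting of a position in $U$ and a group containing it. A group with $k\ge2$ members of $U$ gives $k\le2(k-1)$ pairs. By Lemma~\ref{lem:expander}, the numbers $k-1$ sum to at most $2|U|$. So at most $4|U|$ pairs involve such groups. Every other pair whose estimate uses a wrong symbol accounts for a distinct element of $X$. Thus $21|T|\le4(|S|+|T|)+|X|$. This gives $17|T|\le4E$, a contradiction.
\end{proof}

\subsection{Gates}

Consider a threshold gate $\mathbf 1[T\ge1]$, where $T$ is an affine form with integer coefficients whose absolute values sum to at most $\Lambda\ge1$. Put $\kappa=1/(6\Lambda)$. We implement the gate by two consecutive neurons,
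\[
u=\phi(2-3T),\qquad\text{value}=\phi(1-u).
\]
To give a neuron \emph{amplitude} $a$, we multiply its incoming weights and bias by $a$ and divide its outgoing weights by $a$. Values are always measured in units of the amplitude. A neuron is \emph{hit} if the noise added to its pre-activation exceeds $\kappa a/2$ in absolute value. A wire is \emph{right} if its value is within $\kappa$ of the bit that it carries in the noiseless computation, and \emph{wrong} otherwise.

Suppose that neither neuron of a gate is hit. Then its value lies in $[0,1+\kappa]$, whatever its inputs are. If the computed $T$ is at least $5/6$, then $u=0$ and the value is within $\kappa$ of $1$. If it is at most $1/6$, the value is $0$. Hence such a gate is right in each of the following cases:
\begin{itemize}
\item[(G1)] All its inputs are right.
\item[(G2)] It takes the majority of $41$ wires meant to carry the same bit, at least $21$ of them are right, and all have values in $[0,1+\kappa]$.
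\end{itemize}
For (G2), $T$ is the sum of the inputs minus $20$. It is at least $1-21\kappa$ if the bit is $1$, and at most $41\kappa$ if the bit is $0$.

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Write $x=(x',x'')$, where $x''$ consists of $b$ \emph{control bits}. For $k\in\{0,1\}^{n-b}$, let $Y_k$ be the level-$b$ encoding of the truth table of $(1+f(k,\cdot))/2$.

\medskip
\noindent{\bf The network.} Layer 1 computes $o_k=\phi(1-2\,\mathrm{dist}(x',k))$ for every $k$, where the Hamming distance is an affine function of $x'$. Layer 2 computes $\sum_ko_kY_k$ at amplitude $2^{-b/2}$. Both layers copy the control bits at amplitude $1$.

Next come stages $j=b,\dots,1$. Stage $j$ receives a level-$j$ codeword and outputs the level-$(j-1)$ codeword of the half selected by the next control bit. It has five layers of gates:
\begin{itemize}
\item[1--2)] Compute each estimate. The first layer computes the bits $\mathbf 1[\text{sum}\ge i]$, for $i\le g$, and the second thresholds their alternating sum.
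\item[3)] For each position, take the majority of its estimates.
\item[4--5)] Select between corresponding positions of the two halves, using two AND gates and an OR gate.
\end{itemize}
These gates have amplitude $2^{-j/2}$. They are not shared between outputs, so each influences only one output of the stage. The control bits pass through identity gates of amplitude $1$. We can take $\Lambda=O(n)$ throughout. The net outputs twice the value of the final wire, minus $1$. Its depth is $O(n)$.

\medskip
\noindent{\bf Norm.} The codewords in layer 2 contribute at most $2^{n-b}L_b2^{-bp/2}=O(2^b)$ to $\|\theta\|_p^p$. There are $\poly(n)2^b$ other nonzero parameters, each of size at most $\poly(n)$. Hence $\|\theta\|_p^p\le\poly(n)2^b$.

\medskip
\noindent{\bf Correctness under noise.} Put $\omega=\kappa\sqrt\beta/20$. Suppose that arbitrary noise of norm at most $\omega$ is added to the pre-activations of each layer. No neuron of amplitude $1$ is hit, so the control wires are always right. In layer 1, $o_{x'}\in[1-\omega,1+\omega]$ and every other $o_k$ is exactly zero. So a wire of layer 2 is right unless it is hit.

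In any one layer, at most $4\omega^22^j/\kappa^2=\beta2^j/100$ neurons of amplitude $2^{-j/2}$ are hit. We claim that the level-$j$ codeword has at most $\beta2^j/2$ wrong wires. This holds for $j=b$. Assume it for $j$. By (G1) and (G2), an output of stage $j$ is right unless one of its two positions is doubtful or one of its own neurons is hit. The stage has ten layers of neurons. By Lemma~\ref{lem:reduce}, the number of wrong outputs is at most
\[
\beta2^j/8+\beta2^j/10\le\beta2^{j-1}/2 .
\]
This proves the claim. For $j=0$ the bound is less than $1$, so the final wire is right and the output has sign $f(x)$.

\medskip
\noindent{\bf Margin.} If the noise through layer $l$ has norm at most $\omega$ in each layer, then $\|\bar h_l\|\le H$ for some $H=\poly(n)$. This is clear for layers $0$, $1$ and $2$. The second neuron of a gate has activation at most its amplitude plus its absolute noise, and the squared amplitudes in a layer sum to $\poly(n)$. This handles the layers of second neurons.

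A layer of first neurons applies a matrix of operator norm $\poly(n)$ to a layer already handled. Indeed, the columns for control bits and biases have Euclidean norm $\poly(n)$, and there are $O(n)$ of them. The rest of the matrix has $\poly(n)$ bounded entries in each row and column.

Now let $\gamma=\omega/H$ and $\|\delta\|_{\max}\le\gamma$. By induction on $l$, the noise $\delta_l\bar h_{l-1}$ has norm at most $\omega$ in every layer. Thus $\rmax\ge\gamma\ge n^{-C}$ at every input.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:circuit}]
The gates AND, OR, NOT and the identity are threshold gates with $\Lambda=3$. Implement them at amplitude $1$, and give unused neurons zero weights. Then $\|\theta\|_p^p=O(S)$. Under noise of norm at most $\kappa/2$ per layer, no neuron is hit, all wires are right, and every layer has norm $O(\sqrt R)$. The induction above gives $\rmax\ge c/\sqrt R$ at every Boolean input. So every empirical minimizer has zero loss, and \eqref{eq:gen1} applies with $N=O(SR^{p/2})$.
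\end{proof}

\end{document}
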